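# A Simple Approximation Scheme for Euclidean {0,1,2}-Survivable Network Design, without Spanners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $n$ points in $\mathbb R^d$, each with a requirement $r_v\in\{0,1,2\}$, and seek a cheapest graph on them in which any two points $u,v$ are joined by $\min\{r_u,r_v\}$ disjoint paths. Czumaj, Lingas, and Zhao gave a randomized approximation scheme for the vertex- and edge-disjoint versions, running in time $O(n\log n)$ for constant $d$ and $\varepsilon$. We give a short, self-contained proof of their theorem. Our randomized algorithm has expected approximation ratio $1+\varepsilon$ and takes time $n\log n\,(d/\varepsilon)^{O(d)}+n\,2^{(d/\varepsilon)^{O(d)}}$ on a real RAM. It needs neither a spanner nor a light set of Steiner points. Instead, the number of portals of a cell grows polynomially with its level, while the number of cells decays exponentially. For constant $d$ and $\varepsilon$ we also obtain deterministic time $O(n\log n)$.

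## 1 Introduction

Survivable network design asks for a cheapest network that keeps its important sites connected after a failure. In the Euclidean version, the sites are points in $\mathbb R^d$ and a link costs its length. We study the case of three kinds of sites. Sites of type 2 must stay connected to each other after any single failure, sites of type 1 need only be connected, and sites of type 0 are optional. If there are no sites of type 2, this is the Steiner tree problem with a prescribed set of Steiner points.

Czumaj, Lingas, and Zhao [9, Theorem 14] gave a polynomial-time approximation scheme (PTAS) for this problem, for both vertex and edge failures. It is randomized, with guarantees in expectation, and runs in time
$$n\log n\,(d/\varepsilon)^{O(d)}+n\,(d/\varepsilon)^{(d/\varepsilon)^{O(d^2)}}.$$

### 1.1 New contributions

We reprove this theorem, with the second term reduced to $n\,2^{(d/\varepsilon)^{O(d)}}$. Our time bound holds in the worst case, and our cost bound holds in expectation.

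The proof rests on one observation. Scale the input so that the optimum is about $n/\varepsilon$, and number the levels of a dissection from the bottom. The terminals lie on a short curve, so the number of level-$i$ cells near them decays exponentially in $i$. We can therefore afford $\mathrm{poly}(i)$ time per level-$i$ cell. This allows portals at relative spacing about $\varepsilon/i^2$. The expected detour at level $i$ is then about an $\varepsilon/i^2$ fraction of the optimum, and these fractions have a sum independent of $n$.

This removes the two heaviest parts of [9]. One is the construction and modification of light spanners with the leapfrog property. The other is the filtering lemma, whose proof is deferred in [9]. It states that some sufficient set of Steiner points has a light spanning tree. We need only count the cells that our Steiner points occupy. We also orient the network, which reduces patching and dynamic programming to statements about reachability.

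Beyond elementary facts, the proof of the main theorem uses only the theorems of Menger and Robbins and the optional stopping theorem.

For constant $d$ and $\varepsilon$, we also prove the deterministic $O(n\log n)$ bound announced in [9]. This step uses a known algorithm for approximate minimum spanning trees. We do not treat the further extensions sketched in [9, Section 5], such as requirements above 2.

### 1.2 Related works

Shifted dissections, portals, and patching are due to Arora [1]. Talwar [16] used input points as portals, as we do. Rao and Smith [14] reached time $O(n\log n)$ by means of light spanners, and [8, 9] follow their approach.

The closest later work we know is that of Bartal and Gottlieb [3], on Steiner trees and forests with prescribed Steiner points. They round a Steiner point at a scale proportional to its distance from the terminals, and we use the same idea. They go on to extract a light set of Steiner points, using shallow tree decompositions and a potential argument on a light spanner. They do not consider requirement 2.

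For the traveling salesman problem, Kisfaludi-Bak, Nederlof, and Węgrzycki [11] let the portal density depend on the number of crossings. Linear-time schemes appear in [2] and [13]; the latter replaces the spanner of [11] by an approximate tour and a further charging argument. We know of no earlier use of level-dependent portal spacing in place of spanners.

Directed formulations of low-connectivity problems come from polyhedral combinatorics [5, 6]. The shortcut in Lemma 3 follows Frederickson and JáJá [10]. Versions of the forest property in Lemma 5 are known for two-connected Steiner networks [12, 17]. In Section 4 we pay separately for points close to a cut, in the spirit of the badly cut vertices of [7].

*Organization of the paper.* Section 2 sets up the directed problem and the grid. Section 3 presents the scheme in the three phases named in [9] and ends with the main theorem. Section 4 removes the randomness.

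## 2 Definitions

Let $P=P_0\cup P_1\cup P_2$ be a partition of a set of $n$ points in $\mathbb R^d$. The points of $R=P_1\cup P_2$ are *terminals*, and the others are *Steiner points*. We assume $|R|\ge2$. An edge or arc $e=(u,v)$ costs its length $|e|=|uv|$, and $c(\cdot)$ denotes total cost. Graphs are simple unless called multigraphs. We work on a real RAM, and in Sections 2 and 3 all constants hidden by $O(\cdot)$ are absolute.

**Definition 1. ($\{0,1,2\}$-connectivity problem)** *A multigraph on $P$ meets the vertex (edge) requirements if any distinct $u\in P_i$ and $v\in P_j$ are joined by $\min\{i,j\}$ internally vertex-disjoint (edge-disjoint) paths. The problem is to find a cheapest graph that meets them.*

**Orienting the network.** Fix a terminal $o$, the *root*, taken from $P_2$ if $P_2\ne\emptyset$.

**Definition 2. (Feasible arc sets)** *A set of arcs on $P$ is feasible if $o$ reaches every terminal and every point of $P_2$ reaches $o$. The least cost of a feasible set is denoted by $\mathrm{opt}$.*

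**Lemma 3.** *(a) A multigraph that meets the edge requirements has a feasible orientation.*

*(b) If $|P_2|\neq2$, a feasible arc set $D$ can be turned, in linear time, into a graph of cost at most $c(D)$ that meets the vertex requirements.*

*Proof.* (a) After all bridges are deleted, the component of $o$ contains $P_2$. By Robbins' theorem [15], a connected bridgeless multigraph has a strongly connected orientation. Orient this component so. Then orient, away from it, a forest that reaches the other terminals. Orient the remaining edges arbitrarily.

(b) In $D$, fix an out-tree $T^+$ spanning the points reachable from $o$, and an in-tree $T^-$ spanning the points that reach $o$. If $|P_2|\le1$, output $T^+$.

Otherwise the strong component $K$ of $o$ contains $P_2$ and has at least three points. Grow a multigraph $H$ from the single vertex $o$. While $V(H)\ne K$, take an arc from some $x\in V(H)$ into $K\setminus V(H)$, and continue along $T^-$ to the first vertex $z\in V(H)$. This gives an *ear* $x,y_1,\dots,y_m,z$ inside $K$.

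- If this is the first ear, or if $z\ne x$, add it to $H$.
- Otherwise, replace some edge $xb$ of $H$ by the path $x,y_1,\dots,y_m,b$. Since $|y_mb|-|xb|\le|y_mx|$, the cost grows by at most the cost of the ear.

The first ear is a cycle, possibly of two parallel edges. Each later step adds a path between distinct vertices or subdivides an edge, so $H$ never has a cut vertex or a bridge. As $|K|\geq3$, the final $H$ is 2-connected even after parallel copies are deleted. Now add the arcs of $T^+$ whose heads lie outside $K$. No arc of $D$ has been charged twice. $\square$

Thus, if $|P_2|\ne2$, both versions of the problem have optimum $\mathrm{opt}$. The restriction is necessary: if $P_2=\{u,v\}$, two opposite arcs may be much cheaper than any cycle through $u$ and $v$. We assume $|P_2|\ne2$ until Section 3.4, where the remaining case is reduced to this one.

**Partitioning the space.** Let $\eta\le1/(2d)$ be a power of two, to be set to $\Theta(\varepsilon/d)$. The *grid cube* of side $s$ and *index* $z\in\mathbb Z^d$ is $s(z+[0,1)^d)$.

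**Lemma 4. (Scaling)** *In time $\eta^{-O(d)}n\log n$ we can discard some points that no optimal arc set uses, and translate and scale the rest, so that:*

1. *$n\le\eta\cdot\mathrm{opt}$;*
2. *$P\subset[0,2^{h-1})^d$ for a positive integer $h=O(d+\log(n/\eta))$;*
3. *for $0\le i\le h$, the terminals meet at most $\eta^{-O(d)}n2^{-i/2}$ grid cubes of side $2^i$.*

*Here and below, $n$ is the original number of points.*

*Proof.* Let $\Delta=\max_{t\in R}|ot|$. Then $\Delta\le\mathrm{opt}\le2n\Delta$. Discard the points farther than $2n\Delta$ from $o$, and translate the rest into $[0,4n\Delta]^d$. For $s=\Delta2^j$ with $j\in\mathbb Z$, let $\nu(s)$ count the grid cubes of side $s$ that meet $R$. Put
$$W=\max_{s\le\Delta}s\,\nu(s).$$
We have $\Delta\le W\le n\Delta$, and the maximum is attained at some $s\ge\Delta/n$. Also $\nu(s)\le2^d$ for $s\ge2\Delta$, so $\nu(s)\le W/s+2^d$ for every $s$.

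Doubling an out-tree of an optimal arc set gives a closed curve through $R$ of length at most $2\,\mathrm{opt}$. For $s\le\Delta$, cut it into at most $3\,\mathrm{opt}/s$ pieces of length at most $s$. Each piece meets at most $2^d$ grid cubes of side $s$. Hence $W\le3\cdot2^d\,\mathrm{opt}$.

Take as the unit of length the largest $s=\Delta2^j$ with $s\le\eta W/(3\cdot2^dn)$. In this unit, $n\le\eta\cdot\mathrm{opt}$ and $1<\Delta\le W<6\cdot2^dn/\eta$. Let $h$ be least with $2^{h-1}>4n\Delta$. Then $2^h\le16nW\le\eta^{-O(d)}n^2$. So for $0\le i\le h$, both $W/2^i$ and $2^d$ are at most $\eta^{-O(d)}n2^{-i/2}$.

All the values needed can be read from the $2^d$-ary tree of nonempty grid cubes, built top-down to depth $O(d+\log(n/\eta))$. $\square$

Order $P$ with $o$ first and the other points by nonincreasing requirement. The *leader* of a nonempty grid cube is its first point. For $s\in\{1,2,4,\dots,2^h\}$, let $[v]_s$ be the leader of the grid cube of side $s$ that contains $v$. A leader also leads every smaller grid cube containing it. We store the leaders in the tree above, where each can be looked up in time $O(dh)$.

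## 3 The {0,1,2}-Connectivity Problem

The scheme has three phases.

**Filtering:** Find a set $X\subseteq P$ that supports a near-optimal solution and meets few large cubes.

**Lightening:** Show that some near-optimal solution uses few portals in each cell of a random dissection. This phase occurs only in the analysis.

**Searching:** Find a solution at least as cheap by dynamic programming.

### 3.1 Filtering

Let $\rho(v)$ be the distance from $v$ to the nearest terminal. The next lemma lets us move every point $v$ by a small multiple of $\rho(v)$.

**Lemma 5.** *Some optimal arc set $D^*$ has at most $2n$ arcs and satisfies*
$$\sum_{(u,v)\in D^*}\big(\rho(u)+\rho(v)\big)\le3\,\mathrm{opt}.$$

*Proof.* By Lemma 3, some graph $G$ of cost $\mathrm{opt}$ meets the vertex requirements. We build a subgraph $H$ of $G$, starting from a cycle through two points of $P_2$, or from $o$ alone if $|P_2|\le1$.

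Suppose that $t\in P_2$ is not yet in $H$. Since $H$ contains two points of $P_2$, no single vertex other than $t$ separates $t$ from $H$. By Menger's theorem, there are two paths from $t$ to $H$ that share only $t$ and meet $H$ only at their ends. Adding them keeps $H$ 2-connected. Once $P_2\subseteq V(H)$, attach each missing terminal in turn by a path that stops on reaching $H$.

Now $H$ meets the requirements. Its Steiner points induce a forest, because the initial cycle contains a terminal, and each added path starts at a terminal and meets the earlier graph only once.

As long as some Steiner point has degree at most two, delete it, and join its neighbors by a new edge if it has two distinct ones. This preserves the forest property and the edge requirements, and does not increase the cost. In the resulting multigraph $H$, every Steiner point has degree at least three.

For $x\ge0$, the set $U_x=\{v\in V(H):\rho(v)>x\}$ consists of Steiner points, so it induces a forest. If $\beta(x)$ edges leave it, then
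$$\sum_{v\in U_x}\deg v\le2|U_x|+\beta(x)\le\frac23\sum_{v\in U_x}\deg v+\beta(x).$$
The degree sum is therefore at most $3\beta(x)$. Integrating over $x$ gives
$$\sum_v\rho(v)\deg v\le3\sum_{uv\in E(H)}|\rho(u)-\rho(v)|\le3c(H)\le3\,\mathrm{opt}.$$
Orient $H$ by Lemma 3(a) to obtain $D^*$. Being optimal, $D^*$ is the union of an out-tree and an in-tree, so it has at most $2n$ arcs. $\square$

Call a grid cube of side $2^i$, $0\le i\le h$, *near* if its index differs by at most $1/\eta$ in each coordinate from the index of a grid cube of the same side that contains a terminal. Let $X$ be the set of leaders of all nonempty near cubes. Note that $o\in X$. An arc set on $P$ is *$X$-feasible* if it satisfies Definition 2 for the terminals in $X$.

**Lemma 6. (Filtering)** *The set $X$ can be computed in time $\eta^{-O(d)}n\log n$ and has the following properties.*

1. *Each unit grid cube contains at most one point of $X$. For $0\le i\le h$, the set $X$ meets at most $\eta^{-O(d)}n2^{-i/2}$ grid cubes of side $2^i$.*
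2. *Some $X$-feasible set of at most $2n$ arcs on $X$ costs at most $(1+10\sqrt d\,\eta)\,\mathrm{opt}$.*
3. *Any $X$-feasible set can be made feasible at extra cost at most $2\sqrt d\,\eta\cdot\mathrm{opt}$.*

*Proof.* By Lemma 4, there are $\eta^{-O(d)}n2^{-i/2}$ near cubes of side $2^i$. We enumerate them and look up their leaders.

(1) Each point of $X$ leads its unit cube. The parent of a near cube is near. So each point of $X$ either lies in a near cube of side $2^i$ or leads a larger near cube. Summing the number of near cubes over the sides $2^i,\dots,2^h$ gives the bound.

(2) Map each point $v$ to $[v]_s$, where $s\ge1$ is the least power of two with $s\ge\eta\rho(v)$. The image lies in $X$, at distance at most $\sqrt d\,(1+2\eta\rho(v))$ from $v$. The terminals in $X$ are fixed, so the image of $D^*$ is $X$-feasible. By Lemmas 4 and 5, the cost grows by at most $\sqrt d\,(4n+6\eta\cdot\mathrm{opt})\le10\sqrt d\,\eta\cdot\mathrm{opt}$.

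(3) Join each terminal $t\notin X$ to $[t]_1$ by two opposite arcs. The point $[t]_1$ lies in $X$, and its requirement is at least that of $t$. The extra cost is at most $2\sqrt d\,n$. $\square$

### 3.2 Lightening

Choose $a$ uniformly from $\{0,\dots,2^{h-1}-1\}$. For $0\le i\le h$, shift the grid cubes of side $2^i$ by $(-a,\dots,-a)$. The shifted cubes that meet $X$ are the *cells of level $i$*. Under inclusion, the cells form a tree with a single top cell of level $h$. By Lemma 6,
$$\text{there are at most }\eta^{-O(d)}n2^{-i/2}\text{ cells of level }i.\tag{1}$$

Let $g_i$ be the largest power of two not exceeding $\max\{1,\ \eta2^i/(i+1)^2\}$. The *portals* of a level-$i$ cell $C$ are those leaders of grid cubes of side $g_i$ that lie within $\ell_\infty$-distance $2^i$ of $C$. Thus
$$\text{a level-}i\text{ cell has at most }\big(8(i+1)^2/\eta\big)^d\text{ portals}.\tag{2}$$
For $v\in X$, the distance from $v$ to $[v]_{g_i}$ is at most $\sqrt d\,\eta2^i/(i+1)^2$. This holds also when $g_i=1$, because $[v]_1=v$.

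**Definition 7. ($r$-light networks)** *A network is a digraph whose nodes are pairs $(C,p)$, where $p$ is a portal of the cell $C$. Each arc joins two nodes of one cell, or nodes of a cell and of one of its children. It costs the distance between the two points.*

*Each $v\in X$ has a node $\hat v=(C,v)$, where $C$ is its level-0 cell. We require that $\hat o$ reaches $\hat t$ for all $t\in X\cap R$, and that $\hat t$ reaches $\hat o$ for all $t\in X\cap P_2$. The network is $r$-light if every cell has at most $r$ nodes.*

**Lemma 8. (Lightening)** *For some $r=\eta^{-O(d)}$, every shift $a$ admits an $r$-light network $N$, and these networks satisfy $\mathbb E_a[c(N)]\le(1+O(d\eta))\,\mathrm{opt}$.*

*Proof.* Let $D$ be the arc set from Lemma 6(2), in a fixed order, and let $k=\eta^{-d-1}$.

*Construction.* Initially all arcs of $D$ are *alive*. For $i=0,1,\dots,h$, do the following.

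1. Declare *finished* each alive arc whose ends lie in the same level-$i$ cell.
2. Group the other alive arcs by the ordered pair of level-$i$ cells containing their ends. In each *crowded* group, meaning one with more than $k$ arcs, keep the first arc alive and declare the others *dropped*.

Let $\tau(e)\le h$ be the level at which $e$ is finished or dropped. For $e=(u,v)$ and $0\le i\le\tau(e)$, create the node
$$u^e_i=\big(\text{the level-}i\text{ cell of }u,\ [u]_s\big),\qquad s=\begin{cases}2^i&\text{if }2^i<\eta|e|,\\ g_i&\text{otherwise,}\end{cases}$$
and likewise $v^e_i$. In the first case we call $e$ *long* at level $i$. In both cases $[u]_s$ is a portal of the cell. Moreover $u_0^e=\hat u$ and $v_0^e=\hat v$. The network $N$ has these nodes, the nodes $\hat v$ for $v\in X$, and the following arcs, where $\tau=\tau(e)$.

- For every $e$, the paths $u_0^e\to\dots\to u^e_\tau$ and $v^e_\tau\to\dots\to v^e_0$.
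- For every finished $e$, the arc $u^e_\tau\to v^e_\tau$.
- For every crowded group at level $i$, a directed cycle through its nodes $u^e_i$ and another through its nodes $v^e_i$.

*Reachability.* We show by downward induction on $\tau(e)$ that $u^e_{\tau(e)}$ reaches $v^e_{\tau(e)}$. This is clear for finished arcs. Suppose that $e$ is dropped at level $i$, and let $f$ be the arc kept in its group, so that $\tau(f)>i$. Follow the first cycle to the tail node of $f$. Climb to level $\tau(f)$, cross over by induction, and descend to the level-$i$ head node of $f$. Then follow the second cycle to $v^e_i$. Hence $\hat u$ reaches $\hat v$ for every $(u,v)\in D$, and $N$ is a network.

*Lightness.* A level-0 cell has one node. Let $C$ have level $i\ge1$. Long arcs create at most $2^d$ nodes of $C$, because $C$ meets at most $2^d$ grid cubes of side $2^i$. Any other arc creating a node of $C$ has length at most $2^i/\eta$ and survived level $i-1$. At that level, one end lies in a child of $C$, and the other lies in one of $(4/\eta+1)^d$ cubes around that child. At most $k$ arcs survive for each ordered pair of cells. So we may take
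$$r=2^d+2^{d+1}(4/\eta+1)^dk=\eta^{-O(d)}.$$

*Two estimates.* Fix $e\in D$. A hyperplane $x_j=y$ with $y\in\mathbb Z$ *belongs to level $i$* if $2^i$ divides $y+a$. Let $Z_i$ count the hyperplanes of level $i$ that have one end of $e$ in $\{x_j<y\}$ and the other in $\{x_j\ge y\}$. The number $Z_0\le\sqrt d\,|e|+d$ does not depend on $a$.

Given $a\bmod2^i$, where $i<h-1$, each hyperplane of level $i$ belongs to level $i+1$ with probability $1/2$. So $(2^iZ_i)_{0\le i<h}$ is a martingale. The construction up to level $i$ depends only on $a\bmod2^i$, so $\tau$ is a stopping time.

If $\tau\ge i\geq1$, then $Z_{i-1}\ge1$. If $e$ is dropped, then $\tau<h$ and $Z_\tau\ge1$. Markov's inequality, and optional stopping at $\min\{\tau,h-1\}$, now give
$$\Pr[\tau\ge i]\le2^{1-i}Z_0,\qquad\mathbb E\big[2^\tau\,\mathbf 1_{\{e\text{ is dropped}\}}\big]\le Z_0.\tag{3}$$

*Cost of the paths.* Let $\delta_i$ be the distance from $u$ to the point of $u_i^e$ plus the distance from $v$ to the point of $v_i^e$. The two paths of $e$, together with the arc between them if there is one, cost at most $|e|+2\sum_{i=1}^{\tau}\delta_i$.

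At levels where $e$ is long, $\delta_i\le2\sqrt d\,2^i$, and these terms sum to at most $4\sqrt d\,\eta|e|$. At the other levels, $\delta_i\le2\sqrt d\,\eta2^i/(i+1)^2$. By (3), these terms have expected sum at most
$$4\sqrt d\,\eta Z_0\sum_{i\ge1}(i+1)^{-2}\le4\sqrt d\,\eta Z_0.$$

*Cost of the cycles.* Consider a group of $m>k$ arcs at level $i$. The points of either cycle lie in a cube of side $3\cdot2^i$. Divide it into $\eta^{-d}$ equal subcubes, and visit the points subcube by subcube. At most $m$ steps stay within a subcube, and at most $\eta^{-d}\le\eta m$ steps do not. So the cycle costs at most $6\sqrt d\,\eta2^im$.

We pay for both cycles by charging $24\sqrt d\,\eta2^i$ to each of the $m-1$ dropped arcs. By (3), the expected charge to $e$ is at most $24\sqrt d\,\eta Z_0$.

Altogether,
$$\mathbb E[c(N)]\le\sum_{e\in D}\Big(|e|+8\sqrt d\,\eta|e|+32\sqrt d\,\eta\big(\sqrt d\,|e|+d\big)\Big).$$
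Since $|D|\le2n\le2\eta\cdot\mathrm{opt}$ and $d\eta\le1$, Lemma 6(2) bounds this by $(1+O(d\eta))\,\mathrm{opt}$. $\square$

### 3.3 Searching

**Lemma 9. (Searching)** *Let $r$ be as in Lemma 8. For any shift, in time $\eta^{-O(d)}n\log n+n2^{\eta^{-O(d)}}$, we can find an $X$-feasible arc set that costs no more than any $r$-light network.*

*Proof.* A *state* of a cell $C$ is a tuple $\sigma=(A,Q,S^+,S^-)$. Here $A$ consists of $o$ and at most $r$ portals of $C$, while $Q\subseteq A\times A$ and $S^+,S^-\subseteq A$. An arc set *realizes* $\sigma$ in $C$ if, along its arcs,

- $x$ reaches $y$ for every $(x,y)\in Q$;
- every point of $X\cap R\cap C$ is reachable from $S^+$;
- every point of $X\cap P_2\cap C$ reaches $S^-$.

Let the children $C_j$ of $C$ have states $\sigma_j=(A_j,Q_j,S_j^+,S_j^-)$, and let $E$ be a set of arcs on $A\cup\bigcup_jA_j$. We say that $\sigma$ *follows* from $E$ and the $\sigma_j$ if, in the digraph $E\cup\bigcup_jQ_j$,

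- $x$ reaches $y$ for every $(x,y)\in Q$;
- every point of every $S_j^+$ is reachable from $S^+$;
- every point of every $S_j^-$ reaches $S^-$.

At level 0, let $F(C,\sigma)$ be the least cost of a subset of $A\times A$ that realizes $\sigma$. At higher levels, let
$$F(C,\sigma)=\min\Big\{c(E)+\sum_jF(C_j,\sigma_j):\ \sigma\text{ follows from }E\text{ and the }\sigma_j\Big\}.\tag{4}$$
An empty minimum is $\infty$. At the top cell, take a cheapest state with $S^+=S^-=\{o\}$, and output the union of the arc sets used to derive it.

*The output is $X$-feasible.* Suppose that $D_j$ realizes $\sigma_j$ in $C_j$ for each $j$, and that $\sigma$ follows from $E$ and the $\sigma_j$. Concatenating paths shows that $E\cup\bigcup_jD_j$ realizes $\sigma$ in $C$. By induction, the output realizes the chosen top state.

*The output is cheap.* Let $N$ be an $r$-light network. Let $I_C$ consist of $\hat o$ and the nodes of $C$. Let $N_C$ be the subgraph induced by $I_C$ and the nodes of the descendants of $C$. Define a state $\sigma_C$ and an arc set $E_C$ as follows, replacing each node by its point.

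- $A$ is $I_C$, and $Q$ is the reachability relation of $N_C$ on $I_C$.
- $S^+$ consists of the nodes of $I_C$ reachable from $\hat o$ in $N$, and $S^-$ of those that reach $\hat o$ in $N$. At the top cell, put $S^+=S^-=\{o\}$ instead.
- $E_C$ consists of the arcs of $N$ between two nodes of $C$, or between a node of $C$ and a node of a child.

At level 0, $E_C$ realizes $\sigma_C$. For a higher cell, consider a path in $N_C$ with both ends in $I_C\cup\bigcup_jI_{C_j}$. It splits into arcs of $E_C$ and subpaths that run within one $N_{C_j}$ between nodes of $I_{C_j}$. It therefore yields a walk in $E_C\cup\bigcup_jQ_j$. This proves the condition on $Q$.

Next, take a path in $N$ from $\hat o$ to a node of $I_{C_j}$. From its last node in $I_C$ onward it stays in $N_C$, because the nodes of $C$ separate those of its proper descendants from the rest of $N$. That last node gives a point of $S^+$. At the top cell, use the whole path instead. This proves the condition on $S_j^+$, and the condition on $S_j^-$ is symmetric.

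So $\sigma_C$ follows from $E_C$ and the $\sigma_{C_j}$. Hence the output costs at most $\sum_Cc(E_C)\le c(N)$.

*Running time.* We build the cells top-down. By the counts in (1) and (2), listing all portals takes $\eta^{-O(d)}n$ lookups. These steps fit within the first term of the bound.

Put $q=(2^d+1)(r+1)=\eta^{-O(d)}$. One choice in (4) consists of at most $q$ points, each a portal or $o$, and $O(q^2)$ further bits. By (2), exhaustive search fills the table of a level-$i$ cell in time $2^{\eta^{-O(d)}}(i+1)^{2dq}$. By (1), the total time is at most
$$n\,2^{\eta^{-O(d)}}\sum_{i\ge0}2^{-i/2}(i+1)^{2dq}\le n\,2^{\eta^{-O(d)}}(dq)^{O(dq)}=n\,2^{\eta^{-O(d)}}.\qquad\square$$

### 3.4 Polynomial-Time Approximation Scheme

Suppose first that $|P_2|\ne2$. Scale the input, compute $X$, draw the shift, and run the search. Complete the result by Lemma 6(3), and convert it to a graph by Lemma 3(b). The graph meets the vertex requirements, and hence the edge requirements. By Lemmas 6, 8, and 9, its expected cost is at most $(1+O(d\eta))\,\mathrm{opt}$. For a suitable $\eta=\Theta(\varepsilon/d)$, this is at most $(1+\varepsilon)\,\mathrm{opt}$.

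Now let $P_2=\{u,v\}$ and $n\ge3$. Let $G$ be an optimal graph for the edge version. Its cost $\mu$ is at most the optimum of the vertex version. For $w\in P\setminus P_2$, let $\mathrm{opt}(w)$ be the optimum after $w$ is moved to $P_2$.

Since $G$ is simple, one of its two edge-disjoint $u$–$v$ paths has an inner vertex $w^*$. The graph $G$ still meets the edge requirements when $w^*$ is moved to $P_2$. Orient it accordingly, and add two opposite arcs between $w$ and the nearer of $u$ and $w^*$. This shows that
$$\mathrm{opt}(w)\le\mu+2\min\{|wu|,|ww^*|\}.$$

Let $w_0\in P\setminus P_2$ be nearest to $u$, and put $\ell=|uw_0|$. Then $\ell\le|uw^*|\le\mu$. As candidates for $w$, take $w_0$ and one point of $P\setminus P_2$, if there is any, from each grid cube of side $\varepsilon\ell/\sqrt d$ within distance $\ell/\varepsilon$ of $u$. There are $(d/\varepsilon)^{O(d)}$ candidates.

If $\ell\le\varepsilon\mu$, then $w_0$ is within $\varepsilon\mu$ of $u$. Otherwise $|uw^*|<\ell/\varepsilon$, so some candidate is within $\varepsilon\mu$ of $w^*$. In both cases some candidate has $\mathrm{opt}(w)\le(1+2\varepsilon)\mu$. Run the algorithm for every candidate and keep the cheapest graph. After dividing $\varepsilon$ by a constant, we obtain the main theorem.

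**Theorem 10.** *Let $0<\varepsilon\le1/2$, and let $P_0,P_1,P_2$ be disjoint sets of $n$ points in total in $\mathbb R^d$. Exclude the case $n=|P_2|=2$, which has no solution. For both the vertex and the edge version of the $\{0,1,2\}$-connectivity problem, a randomized algorithm finds a graph that meets the requirements and has expected cost at most $1+\varepsilon$ times the minimum. Its worst-case running time is*
$$n\log n\,(d/\varepsilon)^{O(d)}+n\,2^{(d/\varepsilon)^{O(d)}},$$
*which is $O(n\log n)$ for constant $d$ and $\varepsilon$.* $\square$

The case $P_2=\emptyset$ gives the Steiner tree result [9, Theorem 10]. By Markov's inequality applied to the excess cost, the best of $m$ independent runs with accuracy $\varepsilon/2$ is a $(1+\varepsilon)$-approximation with probability at least $1-2^{-m}$.

## 4 Extensions

We now remove the randomness, for constant $d$ and $\varepsilon$. There are too many shifts to try them all. However, the dynamic program can try all positions of a level-$i$ cell up to precision $g_i$, provided that it pays for the terminals lost by rounding.

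**Theorem 11.** *For constant $d$ and $\varepsilon$, and inputs as in Theorem 10, a graph that meets the requirements and costs at most $1+\varepsilon$ times the minimum can be found deterministically in time $O(n\log n)$.*

*Proof.* The reduction in Section 3.4 is deterministic, so assume $|P_2|\ne2$. Only the search needs to change. In this proof, "terminal" means a terminal in $X$.

*Penalties.* For fixed $d$, a spanning tree of $n$ points in $\mathbb R^d$ of at most twice the minimum cost can be computed deterministically in time $O(n\log n)$ [4]. Compute such trees for $X\cap P_2$ (if nonempty) and for $X\cap R$, rooted at $o$. Shortcutting the closed curve from Lemma 4 shows that each costs at most $4\,\mathrm{opt}$.

For a terminal $t\ne o$, let $p(t)$ be its parent in the first tree if $t\in P_2$, and in the second otherwise. Give $t$ the *penalty* $2|t\,p(t)|$, and give $o$ penalty zero. The penalties sum to at most $16\,\mathrm{opt}$.

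Iterating $p$ leads to $o$, and $p$ maps points of $P_2$ into $P_2$. So an arc set that serves all but some exempt terminals becomes $X$-feasible when each exempt $t\neq o$ is joined to $p(t)$ in both directions. The penalties pay for these arcs.

*The modified search.* A *window* of level $i$ is a cube $b+[0,2^i)^d$ with $b\in g_i\mathbb Z^d$. Define its portals and states as for cells, but allow portals within $\ell_\infty$-distance $2^{i+1}$.

The sequence $g_i$ is nondecreasing, so $g_{i-1}$ divides both $g_i$ and $2^{i-1}$. To *split* a window $B$ of level $i\ge1$, translate it by a vector in $g_{i-1}\mathbb Z^d\cap[0,g_i)^d$, and cut the translate $B'$ into $2^d$ windows of level $i-1$. The terminals in $B\setminus B'$ become exempt.

Run (4) on windows, minimizing also over the splits and adding the penalties of $B\setminus B'$. Windows at $\ell_\infty$-distance more than $2^i$ from $X$ contain no terminals, and we omit them from the table and from splits. Finally, take the best entry with $S^+=S^-=\{o\}$ among the level-$h$ windows containing $[0,2^{h-1})^d$. The induction of Lemma 9 shows that the output serves every terminal whose penalty was not paid.

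At level $i$ there are $O(n2^{-i/2}(i+1)^{2d})$ windows. Each set $B\setminus B'$ is a union of $O((i+1)^{2d})$ grid cubes of side $g_{i-1}$, whose total penalties we store in the grid tree. So each window takes time $(i+1)^{O(1)}\log n$, and the total is $O(n\log n)$.

*Cost.* Fix a shift $a$ and the network $N$ from Lemma 8. Turn each shifted level-$i$ cube into a window by rounding its lowest corner down to $g_i\mathbb Z^d$. Then:

- the windows of the $2^d$ subcubes of a cube form a split of its window;
- portals of a cell remain portals of its window;
- level-0 cubes are unchanged;
- the top window contains $[0,2^{h-1})^d$, because $g_h$ divides $2^{h-1}$.

Use $\sigma_C$ and $E_C$ from Lemma 9 for the cells. For cubes that miss $X$, use the state $(\{o\},\emptyset,\emptyset,\emptyset)$ and no arcs. This is a valid derivation, whose value is at most $c(N)$ plus the penalties.

No terminal pays at level $h$, where the lost region has a negative coordinate, or at a level with $g_i=1$. At any other level, the windows used are disjoint, so a terminal $t$ pays at most once. It pays only if some hyperplane $x_j=y$ of level $i$ satisfies $t_j<y<t_j+g_i$. For random $a$, this has probability at most $dg_i/2^i\le d\eta/(i+1)^2$.

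The expected total penalty is thus at most $16d\eta\cdot\mathrm{opt}$. Hence some shift gives a derivation of value at most $(1+O(d\eta))\,\mathrm{opt}$, and the search finds one that is no worse. $\square$
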